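# Learnability of Bipartite Ranking Functions at Every Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agarwal and Roth showed that a class of bipartite ranking functions is learnable if its rank-shatter coefficients grow polynomially, and only if its rank dimension is finite. Many classes in use, including kernel and Lipschitz classes, meet neither condition. We prove a bound that applies to every class. Let $r_\gamma$ be the rank dimension when scores must differ by more than $\gamma$. From $m$ positive and $n$ negative examples, a single algorithm comes within $O\big(\sqrt{(r_\gamma+\ln(2/\delta))/\min\{m,n\}}\big)$ of the best $\gamma$-margin ranking error, simultaneously for all $\gamma\ge0$. There is no extra logarithmic factor and no loss in the margin. The guarantee holds even if the competitor's scores may be monotonically rescaled, and in that form we match it with a lower bound for every class and margin with $r_\gamma\ge1$. Finally, we show that algorithms confined to the class lose exactly a factor of two in the margin in the worst case.

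## 1 Introduction

The theory of classification has two ways of explaining why a class of functions can be learned. The class may have small dimension, or the data may be separated with a large margin, in which case only a scale-sensitive dimension matters. Agarwal and Roth [1] began the first kind of theory for bipartite ranking, where a real-valued function should place positive instances above negative ones. This paper extends their upper and lower bounds to every margin and closes the gap between them.

### 1.1 Previous Results

Let $\rho$ be the fraction of positive training examples, $\epsilon$ the accuracy and $\delta$ the failure probability. The main theorem of [1] assumes that the rank-shatter coefficients [2] of a class $\mathcal F$ are at most $c_1(mn)^{c_2}$. It concludes that empirical error minimization learns $\mathcal F$ from

$$O\left(\frac{1}{\rho(1-\rho)\epsilon^2}\Big(c_2\ln\frac{c_2+2}{\rho(1-\rho)\epsilon}+\ln\frac{4c_1}{\delta}\Big)\right)$$

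examples. The same paper proves a lower bound of order $r/(\epsilon+\delta)^2$, where $r$ is the rank dimension. Under VC-type assumptions, later work obtained upper bounds without the factor $\ln(1/\epsilon)$ [3, 4].

For richer classes, one compares with the margin error. Rudin and Schapire [5] gave such bounds in terms of covering numbers at a fraction of the margin. Another standard bound uses the Rademacher complexity divided by the margin [6]. Both depend on the behavior of the class at scales finer than the margin, and both can be vacuous when learning is possible (Example 2).

Losses of scale have recently been studied for real-valued learning and uniform convergence [7, 8]. In classification, margins can be described by partial classifiers, which are learnable exactly when their VC dimension $d$ is finite [9, 10]. The closest work to ours in technique is that of Zou [11], who obtained the optimal agnostic sample complexity $\Theta((d+\ln(1/\delta))/\epsilon^2)$ for partial classes. That result concerns one classifier, whereas a ranking function must encode a nested family of classifiers, one for each point of its ROC curve. For total classes, methods of combining classifiers appear in [12, 13] and, with rates optimal up to logarithms, in work on omniprediction [14, 15].

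### 1.2 Our Results

We define the rank dimension $r_\gamma$ at margin $\gamma$ and prove the following.

1. One algorithm competes with the $\gamma$-margin error at rate $\sqrt{(r_\gamma+\ln(2/\delta))/\min\{m,n\}}$ for all $\gamma$ at once (Theorem 1). Its output need not lie in $\mathcal F$.
2. For every class with $1\le r_\gamma<\infty$, the optimal sample complexity at margin $\gamma$ is
$$\Theta\left(\frac{r_\gamma+\ln(1/\delta)}{\rho(1-\rho)\epsilon^2}\right).$$
If $r_\gamma=\infty$, learning is impossible even on separable data (Section 5).
3. Minimizing the empirical error at margin $2\gamma$ competes with the $2\gamma$-margin error at the rate in item 1. For algorithms with output in $\mathcal F$, the factor $2$ cannot be reduced (Theorems 5 and 6).

At $\gamma=0$, item 3 implies the main theorem of [1] up to constants. That case needs only classical VC theory. Our contribution is the case of positive margins, where uniform convergence of the ranking error can fail.

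### 1.3 Organization

Sections 2 and 3 set out the problem and the learning model. Sections 4 and 5 prove the upper and lower bounds. Section 6 treats algorithms whose output lies in the class.

## 2 The Bipartite Ranking Problem

The learner receives independent samples $\underline x^+\sim\mathcal D_+^m$ and $\underline x^-\sim\mathcal D_-^n$, where $\mathcal D_+$ and $\mathcal D_-$ are unknown distributions on a space $X$. Put $\ell(a,a')=\mathbf I_{\{a<a'\}}+\frac12\mathbf I_{\{a=a'\}}$. For $\gamma\ge0$, the *$\gamma$-margin error* of $f:X\to\mathbb R$ is

$$R_\gamma(f)=\mathbf E\,\ell\big(f(x^+)-\gamma,\ f(x^-)\big),$$

where $x^+\sim\mathcal D_+$ and $x^-\sim\mathcal D_-$ are independent. Its empirical version $\hat R_\gamma(f)$ is the average over the $mn$ training pairs. The ranking errors of [1] are $R=R_0$ and $\hat R=\hat R_0$.

We write $\mathcal Dg$ for the mean of $g$ under $\mathcal D$. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences. Classes are nonempty and functions are measurable. As usual, we assume that the suprema and finite restrictions of classes used below depend measurably on the sample. The standard inequalities that we invoke by name can be found in [6, 16, 17].

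## 3 Learnability

Let $\Psi$ be the set of nondecreasing functions from $\mathbb R$ to $\mathbb R$. We measure a learner against

$$R^*_\gamma(\mathcal F)=\inf_{f\in\mathcal F,\ \psi\in\Psi}\mathbf E\,\ell\big(\psi(f(x^+)-\gamma),\ \psi(f(x^-))\big).$$

Thus the competitor pays for the margin, but may then merge neighboring scores into ties. Taking $\psi$ to be the identity gives

$$R^*_\gamma(\mathcal F)\le\inf_{f\in\mathcal F}R_\gamma(f).\tag{1}$$

An upper bound against $R^*_\gamma(\mathcal F)$ therefore also holds against the usual margin error.

**Definition 1 (Learnability at a Margin).** *A map $L$ from samples to real-valued functions on $X$ is a* learning algorithm for $\mathcal F$ at margin $\gamma$ *if the following holds. For all $\epsilon,\delta\in(0,1)$ and rational $\rho\in(0,1)$, there is an $M$ such that $m=\rho M$ and $n=(1-\rho)M$ are positive integers and, for all $\mathcal D_+,\mathcal D_-$,*

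$$\mathbf P\big\{R(L(\underline x^+,\underline x^-))-R^*_\gamma(\mathcal F)\ge\epsilon\big\}\le\delta.\tag{2}$$

*The least such $M$ is the* sample complexity *of $L$. We call $L$* proper *if its output always lies in $\mathcal F$.*

The algorithms of [1] are proper. We return to this requirement in Section 6.

**Definition 2 (Rank Dimension at a Margin).** *Given pairs $(w_1,w_1'),\dots,(w_r,w_r')$ and $b\in\{0,1\}^r$, let $(w_i^{b+},w_i^{b-})$ equal $(w_i,w_i')$ if $b_i=1$ and $(w_i',w_i)$ otherwise. The pairs are* $\gamma$-rank-shattered *by $\mathcal F$ if for each $b$ some $f_b\in\mathcal F$ satisfies*

$$f_b(w_i^{b+})>f_b(w_j^{b-})+\gamma\qquad\text{for all }i,j.$$

*We write $r_\gamma\in\{0,1,\dots,\infty\}$ for the supremum of such $r$.*

The sequence of $2r$ instances in a shattered collection has no repetitions. The dimension $r_\gamma$ is nonincreasing in $\gamma$, and $r_0$ is the rank dimension of [1]. It is a pairwise counterpart of the $V_\gamma$ dimension of Alon et al. [18].

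## 4 Upper Bound on Sample Complexity

**Theorem 1.** *For every class $\mathcal F$ there is a deterministic map $L$ such that, for all $m,n\in\mathbb N$, all $\delta\in(0,1)$ and all $\mathcal D_+,\mathcal D_-$, with probability at least $1-\delta$,*

$$R(L(\underline x^+,\underline x^-))\le\inf_{\gamma\ge0}\left\{R^*_\gamma(\mathcal F)+C\sqrt{\frac{r_\gamma+\ln(2/\delta)}{\min\{m,n\}}}\right\}.$$

The algorithm learns one soft classifier for each acceptance rate, averages these classifiers, and fits a monotone function to the average. Their errors enter the analysis only through their mean, so no union bound over acceptance rates is needed. The proof uses four lemmas.

A *partial classifier* takes values in $\{-1,1,\star\}$. A class of partial classifiers *shatters* a set if it realizes every $\{-1,1\}$-labeling of that set, and its VC dimension is defined accordingly. For $K\subset\mathbb R^s$, put

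$$\operatorname{Rad}(K)=\mathbf E\sup_{g\in K}|\sigma\cdot g|,\qquad\sigma\text{ uniform on }\{-1,1\}^s.$$

The first lemma is a close relative of the generalized Rademacher bound of Zou [11], who also approximates partial classifiers by real vectors at several scales. We claim no priority for its content, but prove the form we need. The proof uses the conditioning idea of correlation rounding [19] and a coupling in the style of Marton [20].

**Lemma 1 (Real-Valued Extensions).** *Let $\mathcal H\subseteq\{-1,1,\star\}^s$ have VC dimension at most $d$, where $d\ge1$. There is a compact convex set $G\subseteq[0,1]^s$ with $\operatorname{Rad}(G)\le C\sqrt{ds}$ such that, for each $h\in\mathcal H$, some $g\in G$ satisfies*

$$\mathbf I_{\{h_i=1\}}\le g_i\le\mathbf I_{\{h_i\ne-1\}}\qquad\text{for all }i.\tag{3}$$

*Proof.* Let $Z=[s]\times\{-1,1\}$, and let $\bot$ be an extra symbol. Call a sequence in $Z\cup\{\bot\}$ *consistent* if some $h\in\mathcal H$ has $h_i=y$ for every entry $(i,y)$. For a distribution $\nu$ on $Z\cup\{\bot\}$, let $e_k(\nu)$ be the expected least fraction of entries of a sample from $\nu^k$ that must be replaced by $\bot$ to make it consistent. Put

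$$\langle\nu,g\rangle=\sum_{(i,y)\in Z}\nu(i,y)\,y\,g_i.$$

A random distribution $\nu$ with finitely many possible values has *level $j$* if

$$\nu(z)\le16^j/s\ \text{ for all }z\in Z,\qquad\text{and}\qquad\mathbf E\,e_{d2^j}(\nu)\le2^{-j}.$$

We claim that if $\nu$ has level $j\ge7$, its possible values can be assigned vectors $g_\nu\in[-1,1]^s$ such that

$$\mathbf E\big[\nu(Z)-\langle\nu,g_\nu\rangle\big]\le\sum_{l=7}^j(2l+4)2^{-l},\qquad
\operatorname{Rad}(\{g_\nu\})\le C_1\sqrt{ds}\sum_{l=7}^jl\,2^{-l/2},\tag{4}$$

where $C_1$ is an absolute constant. We use induction on $j$.

Put $k=d2^j$. Given $\nu$, draw $z_1,z_2,\dots$ independently from $\nu$. Let $p_t=\mathbf E[\nu\mid z_1,\dots,z_t]$, which is the conditional law of $z_{t+1}$ given its predecessors.

*Step 1: a time at which $p_t$ is stable.* Let $\mu$ give mass $1/2$ to $\bot$ and mass $1/(4s)$ to each element of $Z$. Then $\nu\le\Lambda\mu$, where $\Lambda=4\cdot16^j\le e^{3j}$. Hence $\Phi(t)=\mathbf E\,\mathrm{KL}(p_t\|\mu)$ lies in $[0,3j]$. Since $(p_t)$ is a martingale,

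$$\Phi(t')-\Phi(t)=\mathbf E\,\mathrm{KL}(p_{t'}\|p_t)\ge0\qquad(t'\ge t).$$

One of the first $2j4^j$ positive multiples $t$ of $k$ therefore has $\Phi(t+k)-\Phi(t)\le2\cdot4^{-j}$. Fix such a $t$, and note that $k\le t\le2dj8^j$. By Pinsker's and Jensen's inequalities,

$$\mathbf E\,\mathrm{TV}(p_{t+l},p_t)\le2^{-j}\qquad(0\le l\le k).$$

Write $S=(z_1,\dots,z_t)$ and $p=p_t$. Given $S$, couple $(z_{t+1},\dots,z_{t+k})$ with a sample from $p^k$ one entry at a time, using a maximal coupling of $p_{t+l}$ and $p$ at entry $l+1$. The expected fraction of differing entries is at most $2^{-j}$. Changing one entry changes the required number of replacements by at most one, so $\mathbf E\,e_k(p)\le2^{1-j}$. A sequence needs at least as many replacements as its two halves need in total. Thus

$$\mathbf E\,e_{k/2}(p)\le2^{1-j}.\tag{5}$$

*Step 2: $p$ nearly determines the labels.* Write $z_l=(i_l,y_l)$, giving $\bot$ a separate index and the label $1$. Let $\mathsf H$ denote entropy in bits. Let $I\subseteq[k]$ be a smallest replacement set for $z_1,\dots,z_k$, chosen by a fixed rule. Since $\mathbf E|I|\le k2^{-j}$, subadditivity and concavity of entropy give $\mathsf H(I)\le k2^{-j}(j+\log_2e)$.

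Given the indices and $I$, the labels at the positions outside $I$ that are not $\bot$ come from members of $\mathcal H$ defined at all the corresponding indices. These restrictions form a total class of VC dimension at most $d$. By Sauer's lemma, there are at most $(ek/d)^d$ of them. Consequently,

$$\mathsf H(y_1,\dots,y_k\mid i_1,\dots,i_k)\le\mathsf H(I)+\mathbf E|I|+d\log_2(ek/d)\le k(2j+4)2^{-j}.$$

By the chain rule and exchangeability, the left side is at least $k\,\mathsf H(y_k\mid i_k,z_1,\dots,z_{k-1})$. This in turn is at least $k\,\mathsf H(y_{t+1}\mid i_{t+1},S)$. A bit with mean $a$ has entropy at least $2\min\{a,1-a\}$, so

$$2\,\mathbf E\sum_{i=1}^s\min_yp(i,y)\le(2j+4)2^{-j}.\tag{6}$$

*Step 3: removing the heavy indices.* If $j>7$, let $U=\{i:\max_yp(i,y)>16^{j-1}/s\}$. If $j=7$, let $U=[s]$. In both cases $|U|\le16^{7-j}s$. Obtain $\nu'$ from $p$ by moving all mass on $U\times\{-1,1\}$ to $\bot$.

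This operation cannot increase $e_{k/2}$. For $j>7$, inequality (5) thus shows that $\nu'$ has level $j-1$, and induction supplies vectors $g'_{\nu'}$. For $j=7$, we have $\nu'(Z)=0$ and set $g'_{\nu'}=0$.

Let $\tilde g_S$ equal the more likely label under $p$ at each index in $U$, and equal $g'_{\nu'}$ elsewhere. Define $g_\nu=\mathbf E[\tilde g_S\mid\nu]$. Then

$$\begin{aligned}
\mathbf E\big[\nu(Z)-\langle\nu,g_\nu\rangle\big]
&=\mathbf E\big[p(Z)-\langle p,\tilde g_S\rangle\big]\\
&=\mathbf E\big[\nu'(Z)-\langle\nu',g'_{\nu'}\rangle\big]+2\,\mathbf E\sum_{i\in U}\min_yp(i,y).
\end{aligned}$$

Together with (6), this gives the first part of (4).

For the second part, put $v_S=\tilde g_S-g'_{\nu'}$, with $v_S=0$ for sequences of probability zero. Then $\|v_S\|_2^2\le V:=4\cdot16^{7-j}s$. Each $g_\nu$ is the sum of $\bar v_\nu=\mathbf E_{S\sim\nu^t}v_S$ and a point in the convex hull of $\{g'_{\nu'}\}$. For $\lambda>0$, Jensen's inequality and $\nu\le\Lambda\mu$ give

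$$e^{\lambda\operatorname{Rad}(\{\bar v_\nu\})}\le\mathbf E_\sigma\max_\nu\mathbf E_{S\sim\nu^t}e^{\lambda|\sigma\cdot v_S|}\le\Lambda^t\,\mathbf E_{S\sim\mu^t}\mathbf E_\sigma e^{\lambda|\sigma\cdot v_S|}\le2\Lambda^te^{\lambda^2V/2}.$$

Optimizing over $\lambda$ yields

$$\operatorname{Rad}(\{\bar v_\nu\})\le\sqrt{2V\ln(2\Lambda^t)}\le C_1j2^{-j/2}\sqrt{ds}.$$

Since $\operatorname{Rad}$ is subadditive and unchanged by taking convex hulls, (4) follows.

*Step 4: two uses of the minimax theorem.* Let $\mathcal N$ be the set of distributions on $Z$ with consistent support. If it is empty, the lemma is trivial. Otherwise, choose a finite $1/8$-net $\mathcal N_0\subseteq\mathcal N$ in the $\ell_1$ norm.

Every random element of $\mathcal N_0$ has level $j$ once $16^j\ge s$. Also, $\sum_{l\ge7}(2l+4)2^{-l}=5/16$. By (4), every prior on $\mathcal N_0$ therefore admits a family $(g_\nu)_{\nu\in\mathcal N_0}$ in $[-1,1]^s$ with

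$$\operatorname{Rad}(\{g_\nu\})\le C\sqrt{ds}\qquad\text{and}\qquad\mathbf E\langle\nu,g_\nu\rangle\ge11/16.$$

The families satisfying the first condition form a compact convex set. By the minimax theorem, one of them has $\langle\nu,g_\nu\rangle\ge11/16$ for every $\nu\in\mathcal N_0$. Let $K$ be the convex hull of its vectors. Then $\max_{g\in K}\langle\nu,g\rangle\ge1/2$ for all $\nu\in\mathcal N$.

For $h\in\mathcal H$, apply the minimax theorem again, now to distributions on $\{(i,h_i):h_i\ne\star\}$. This gives $g^h\in K$ with $h_ig^h_i\ge1/2$ wherever $h_i\neq\star$. (If $h$ is nowhere defined, any $g^h\in K$ will do.) Clip each coordinate of $g^h$ to $[-1/2,1/2]$, add $1/2$, and let $G$ be the convex hull of the resulting vectors. Then (3) holds, and the contraction inequality gives $\operatorname{Rad}(G)\le2\operatorname{Rad}(K)+\sqrt s/2$. □

We next express the benchmark in ROC coordinates. For a partial classifier $h$ on $X$ and a soft classifier $g:X\to[0,1]$, put

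$$\pi(h)=\big(\mathcal D_-(h\ne-1),\ \mathcal D_+(h=1)\big),\qquad\pi(g)=(\mathcal D_-g,\ \mathcal D_+g).$$

For $q\in[0,1]$, define

$$J_q(a,b)=2\min\{b-q,\ q-a\}=b-a-|a+b-2q|.$$

As a function of $(a,b)$, this is concave, nonincreasing in $a$, nondecreasing in $b$, and $2$-Lipschitz in the maximum norm. It is also $2$-Lipschitz in $q$.

For a class $\mathcal H$ of partial classifiers, let $\Gamma_{\mathcal H}(q)$ be the maximum of $J_q$ over the closed convex hull of $\pi(\mathcal H)$, and put

$$A(\mathcal H)=\frac12-\int_0^1\Gamma_{\mathcal H}(q)\,dq.$$

Enlarging $\mathcal H$ cannot increase $A(\mathcal H)$. Finally, let $\mathcal H_\gamma=\{h_{f,t}:f\in\mathcal F,\ t\in\mathbb R\}$, where $h_{f,t}$ equals $1$ on $\{f>t+\gamma\}$, equals $-1$ on $\{f\le t\}$, and equals $\star$ elsewhere.

**Lemma 2.** $A(\mathcal H_\gamma)\le R^*_\gamma(\mathcal F)$.

*Proof.* Let $\lambda_+,\lambda_-$ be distributions on $\mathbb R$ with average $\lambda$. With $V$ uniform on $[0,1]$, define

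$$\chi_q(a)=\mathbf P\big\{\lambda((a,\infty))+V\lambda(\{a\})<q\big\}.$$

This is the randomized test that accepts the top $q$ fraction of $\lambda$. It is nondecreasing in $a$, and it satisfies $\lambda\chi_q=q$ and

$$\int_0^1\chi_q(a)\,dq=1-\int\ell(a,a')\,d\lambda(a').$$

Using $\ell(a,a')+\ell(a',a)=1$, we obtain

$$\int_0^1(\lambda_+\chi_q-\lambda_-\chi_q)\,dq=\frac12-\iint\ell(a,a')\,d\lambda_+(a)\,d\lambda_-(a').\tag{7}$$

Now fix $f\in\mathcal F$ and $\psi\in\Psi$. Let $\lambda_+$ and $\lambda_-$ be the laws of $\psi(f(x^+)-\gamma)$ and $\psi(f(x^-))$. The nondecreasing function $\chi_q\circ\psi$ is a mixture of indicators of upward closed subsets of $\mathbb R$. Each such indicator is a pointwise limit of indicators of rays $(t,\infty)$, and the ray $(t,\infty)$ corresponds to the point $\pi(h_{f,t})$.

Hence $(\lambda_-\chi_q,\lambda_+\chi_q)$ lies in the closed convex hull of $\pi(\mathcal H_\gamma)$. Its coordinates sum to $2q$, so the integrand on the left of (7) is at most $\Gamma_{\mathcal H_\gamma}(q)$. □

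**Lemma 3 (One Acceptance Rate).** *Let $\mathcal H$ be a class of partial classifiers of VC dimension at most $d$, where $d\ge1$. Let $q\in[0,1]$ and $k\in\mathbb N$. There is a deterministic rule that maps $2k$ positive and $2k$ negative examples to a function $g:X\to[0,1]$ with finitely many values, such that for all distributions and all $p\ge2$,*

$$\Big\|\big(\Gamma_{\mathcal H}(q)-J_q(\pi(g))\big)_+\Big\|_{L_p}\le C\sqrt{(d+p)/k}.$$

*Proof.* Put $\omega(-1)=(2,0)$ and $\omega(1)=(0,2)$. If $y$ is a fair sign and $x\sim\mathcal D_y$, then $\mathbf E\,\omega(y)g(x)=\pi(g)$.

*Step 1: a leave-one-out rule.* Fix a labeled sequence $z=((x_i,y_i))_{i\le s}$. Take $G$ from Lemma 1 for the restriction of $\mathcal H$ to $(x_1,\dots,x_s)$. For $T\subseteq[s]$, put

$$\hat\pi(g)=\frac1s\sum_{i=1}^s\omega(y_i)g_i,\qquad\hat\pi_T(g)=\frac2s\sum_{i\in T}\omega(y_i)g_i.$$

Let $g^T$ maximize $J_q(\hat\pi_T(g))$ over $G$, with the choice depending only on $G$, $T$ and $(y_i)_{i\in T}$. Take $T$ uniformly at random and set $v_i=\mathbf E[g_i^T\mid i\notin T]$. Then $v_i$ does not depend on $y_i$, and $\hat\pi(v)=\mathbf E\,\hat\pi_{T^c}(g^T)$.

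The quantity

$$\Xi=\sup_{g\in G}\|\hat\pi_T(g)-\hat\pi(g)\|_\infty=\sup_{g\in G}\|\hat\pi_{T^c}(g)-\hat\pi(g)\|_\infty$$

satisfies $\mathbf E\,\Xi\le4\operatorname{Rad}(G)/s$. Indeed, each of the two coordinates is $2/s$ times a signed sum over a fixed set of indices. By concavity and the Lipschitz property of $J_q$,

$$J_q(\hat\pi(v))\ge\mathbf E\,J_q(\hat\pi_T(g^T))-4\,\mathbf E\,\Xi\ge\max_{g\in G}J_q(\hat\pi(g))-6\,\mathbf E\,\Xi.$$

Let $\hat\Gamma(z)$ be the maximum of $J_q$ over the convex hull of the points

$$\hat\pi(h)=\frac2s\Big(\#\{i:y_i=-1,\ h(x_i)\ne-1\},\ \#\{i:y_i=1,\ h(x_i)=1\}\Big),\qquad h\in\mathcal H.$$

By (3), convexity of $G$ and monotonicity of $J_q$,

$$J_q(\hat\pi(v))\ge\hat\Gamma(z)-C\sqrt{d/s}.\tag{8}$$

Average this construction over all orderings of $z$. Concavity preserves (8). We now have $v_i=B_s(z_{-i};x_i)$, where $z_{-i}$ omits the $i$th example and $B_s$ is symmetric in its $s-1$ labeled arguments. The function $B_s$ takes finitely many values, since it depends only on the labels and on the restriction of $\mathcal H$.

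*Step 2: moment bounds.* We use the suffix-averaging argument of Aden-Ali et al. [21]. Let $z_1,\dots,z_{2k}$ be independent labeled examples with fair labels, and put

$$g=\frac1k\sum_{s=k+1}^{2k}B_s(z_{<s};\cdot),\qquad W_s=\omega(y_s)B_s(z_{<s};x_s).$$

The average of $\mathbf E[W_s\mid z_{<s}]$ over $k<s\le2k$ is $\pi(g)$.

Let $\mathcal B_s$ be generated by the multiset $\{z_1,\dots,z_s\}$ and by $z_{s+1},\dots,z_{2k}$. These $\sigma$-fields decrease in $s$. By symmetry, $W_s$ is $\mathcal B_{s-1}$-measurable, and $Q_s=\mathbf E[W_s\mid\mathcal B_s]$ is the point $\hat\pi(v)$ of Step 1 for $z_{\le s}$. Azuma's inequality, applied once forward and once backward in $s$, shows that

$$\Delta=\Big\|\pi(g)-\frac1k\sum_{s=k+1}^{2k}Q_s\Big\|_\infty$$

has $L_p$ norm at most $C\sqrt{p/k}$. By concavity and (8),

$$J_q(\pi(g))\ge\frac1k\sum_{s=k+1}^{2k}\hat\Gamma(z_{\le s})-C\sqrt{d/k}-2\Delta.$$

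Fix a finite convex combination of points $\pi(h)$ at which $J_q\ge\Gamma_{\mathcal H}(q)-k^{-1/2}$. The same combination of the points $\hat\pi(h)$ is an average of $s$ independent vectors in $[0,2]^2$ with that mean. Hoeffding's inequality therefore gives

$$\big\|(\Gamma_{\mathcal H}(q)-\hat\Gamma(z_{\le s}))_+\big\|_{L_p}\le C\sqrt{p/k}.$$

Minkowski's inequality now yields the stated bound for $g$.

*Step 3: two samples.* Draw independent fair signs $y_1,\dots,y_{2k}$, and let $z_i=(x_i^+,1)$ or $(x_i^-,-1)$ accordingly. These examples have the law required in Step 2. Output the average of $g$ over all $2^{2k}$ sign sequences. The deficit $(\Gamma_{\mathcal H}(q)-J_q(\pi(g)))_+$ is convex in $g$, so Jensen's inequality preserves the bound. □

The classifiers learned for different $q$ need not be nested. The next lemma combines them using isotonic regression, whose connection with ROC convex hulls is described in [22].

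**Lemma 4 (Merging).** *Let $g_1,\dots,g_k:X\to[0,1]$ take finitely many values, and let $u=\frac1k\sum_ig_i$. Some $\psi\in\Psi$ satisfies*

$$R(\psi\circ u)\le\frac12-\frac1k\sum_{i=1}^kJ_{i/k}(\pi(g_i))+\frac1k.$$

*Proof.* Let $P=(\mathcal D_++\mathcal D_-)/2$, and let $\theta$ be the density of $\mathcal D_+-\mathcal D_-$ with respect to $P$. Then $|\theta|\le2$ and

$$J_q(\pi(g))=P(\theta g)-2|Pg-q|.$$

Let $\phi=\psi\circ u$ be the projection of $\theta$, in $L_2(P)$, onto the cone of nondecreasing functions of $u$. Since $u$ belongs to this cone, $P(\theta u)\le P(\phi u)$. We can also shift $\phi$ slightly up or down on any one of its level sets without leaving the cone. Hence $\phi=\mathbf E_P[\theta\mid\phi]$, and in particular $|\phi|\le2$ almost surely.

Put $F(q)=\max\{P(\phi g):0\le g\le1,\ Pg=q\}$. This is the integral over $[0,q]$ of the decreasing rearrangement of $\phi$, so $F$ is $2$-Lipschitz. The maximum is attained by $\chi_q\circ\phi$, where $\chi_q$ is defined as in Lemma 2 from the laws of $\phi$ under $\mathcal D_\pm$. Thus $F(q)=P(\theta\cdot\chi_q\circ\phi)$, and (7) gives $\int_0^1F=\frac12-R(\phi)$. It follows that

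$$\begin{aligned}
\frac1k\sum_iJ_{i/k}(\pi(g_i))
&\le\frac1k\sum_i\big(P(\phi g_i)-2|Pg_i-i/k|\big)\\
&\le\frac1k\sum_i\big(F(Pg_i)-2|Pg_i-i/k|\big)\\
&\le\frac1k\sum_iF(i/k)\ \le\ \frac12-R(\phi)+\frac1k.\qquad\square
\end{aligned}$$

*Proof (of Theorem 1).* Let $k=\lfloor\min\{m,n\}/3\rfloor$. We may assume $k\ge1$, since otherwise the bound is trivial.

For $r=0,\dots,k$, let $\mathcal H^{(r)}$ consist of the two constant classifiers and all classes $\mathcal H_\gamma$ with $r_\gamma\le r$. Its VC dimension is at most $2r+1$. To see this, suppose that it shatters $2r+2$ points, and split them into pairs. The labelings that give opposite signs within every pair are realized using finitely many margins. The $r+1$ pairs are then rank-shattered at the smallest of these margins, a contradiction.

Using the first $2k$ examples of each sign, apply Lemma 3 to $\mathcal H^{(r)}$ with $q=1/k,2/k,\dots,1$. Let $u_r$ be the average of the resulting functions. On $k$ further examples of each sign, choose $(r,\psi)$ to minimize

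$$\hat R(\psi\circ u_r)+\sqrt{2r/k},$$

and output the corresponding function $\hat f=\psi\circ u_r$. This rule uses neither $\gamma$ nor $\delta$.

Fix $\gamma$ with $r:=r_\gamma\le k$; for other margins the bound is trivial. By Minkowski's inequality, the mean of the $k$ deficits in Lemma 3 has $L_p$ norm at most $C\sqrt{(r+p)/k}$. Apply Markov's inequality with $p=2+\ln(1/\delta)$. Lemma 4, the Lipschitz property of $\Gamma_{\mathcal H^{(r)}}$ and Lemma 2 then give, with probability at least $1-\delta/2$,

$$\inf_\psi R(\psi\circ u_r)\le A(\mathcal H^{(r)})+C\sqrt{\frac{r+\ln(2/\delta)}k}\le R^*_\gamma(\mathcal F)+C\sqrt{\frac{r+\ln(2/\delta)}k}.\tag{9}$$

Now condition on the first part of the sample. The loss $\ell(\psi(a),\psi(a'))$ lies in $[0,1]$ and is monotone in each of $a$ and $a'$. Replace the two distributions by their empirical versions one at a time. This bounds $\sup_\psi|R(\psi\circ u_j)-\hat R(\psi\circ u_j)|$ by the sum of two Kolmogorov distances, one for the values of $u_j$ on each validation sample.

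By the Dvoretzky–Kiefer–Wolfowitz inequality, each distance exceeds $\eta$ with probability at most $2e^{-2k\eta^2}$. Take $\eta^2=(j+\ln(16/\delta))/(2k)$ and sum over $j$. With probability at least $1-\delta/2$, for all $j$ and $\psi$,

$$|R(\psi\circ u_j)-\hat R(\psi\circ u_j)|\le\sqrt{2j/k}+\sqrt{2\ln(16/\delta)/k}.$$

On this event,

$$R(\hat f)\le\inf_\psi R(\psi\circ u_r)+2\sqrt{2r/k}+2\sqrt{2\ln(16/\delta)/k}.$$

Combining this with (9) proves the bound for each fixed $\gamma$. The infimum in the theorem is not random. It therefore suffices to apply the bound to one $\gamma$ that attains the infimum to within $\sqrt{\ln(2/\delta)/\min\{m,n\}}$, increasing $C$ by one. □

*Example 1 (Linear ranking functions in infinite dimension).* Let $1<p\le2$ and $p'=p/(p-1)$. Let $X$ be the unit ball of $\ell_p$, and let $\mathcal F$ consist of the linear functionals of norm at most one. If $r\geq1$ pairs are $\gamma$-rank-shattered, then

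$$r\gamma<\mathbf E\Big\|\sum_i\sigma_i(w_i-w_i')\Big\|_p\le2r^{1/p}.$$

The pairs $(e_i,-e_i)$ attain the gap $2r^{-1/p'}$. Hence $r_0=\infty$, while $r_\gamma=\lceil(2/\gamma)^{p'}\rceil-1$ for $\gamma>0$. For fixed $\delta$ and $\gamma\le1$, Theorem 1 needs $O((2/\gamma)^{p'}\epsilon^{-2})$ examples of each sign. The worst-case Rademacher complexity on $N$ points is of order $N^{-1/p'}$, so the Rademacher margin bound requires a sample size growing as $\epsilon^{-p'}$.

*Example 2 (Lipschitz ranking functions).* Let $\mathcal F$ be the class of $1$-Lipschitz functions on a metric space. Let $N_\gamma$ be the largest number of points at pairwise distances greater than $\gamma$. Then $r_\gamma=\lfloor N_\gamma/2\rfloor$. Indeed, shattered points must be that far apart, and conversely we may take $f_b$ to be the distance to the negative points.

For instance, take $N$ infinite clusters, with distance $\gamma$ within a cluster and $2\gamma$ between clusters. Then $r_\gamma=\lfloor N/2\rfloor$, although $r_\beta=\infty$ for every $\beta<\gamma$. The uniform covering numbers at radii below $\gamma/2$ are infinite, and the worst-case Rademacher complexity does not tend to zero.

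## 5 Lower Bound on Sample Complexity

The bounds in this section hold for all learners, proper or not. The first construction adapts that of [1]. We perturb only the distribution of the smaller sample, which gives the correct dependence on $\rho$.

**Theorem 2.** *Suppose that $\mathcal F$ $\gamma$-rank-shatters $r\ge1$ pairs. Let $\epsilon\le2^{-10}$ and $\delta\le1/8$. If $L$ satisfies (2) for all distributions, then*

$$\min\{m,n\}\ge c\,\frac{r+\ln(1/\delta)}{\epsilon^2}.$$

*Proof.* For any ranking function $f$, put

$$\kappa_b(f)=\frac1{r^2}\sum_{i,j}\ell\big(f(w_i^{b+}),f(w_j^{b-})\big),\qquad\hat b_i=\mathbf I_{\{f(w_i)\ge f(w_i')\}}.$$

If $\hat b_i\ne b_i$ and $\hat b_j\ne b_j$, the inequalities $f(w_i^{b+})>f(w_j^{b-})$ and $f(w_j^{b+})>f(w_i^{b-})$ cannot both hold. The terms $(i,j)$ and $(j,i)$ then sum to at least $1/2$. Hence

$$\kappa_b(f)\ge\|\hat b-b\|_1^2/(4r^2).\tag{10}$$

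Let $\alpha=512\epsilon\le1/2$ and $N=\min\{m,n\}$. If $m\le n$, let $\mathcal D_-$ be uniform on the $2r$ instances and set $\mathcal D_+(w_i^{b\pm})=(1\pm\alpha)/(2r)$. Otherwise, let $\mathcal D_+$ be uniform and set $\mathcal D_-(w_i^{b\pm})=(1\mp\alpha)/(2r)$. In either case, expansion gives

$$R(f)=\frac12-\frac\alpha4+\frac\alpha2\kappa_b(f).$$

Let $\psi$ be the indicator of $(t,\infty)$, where $t=\max_jf_b(w_j^{b-})$. On the $2r$ instances, both $\psi(f_b-\gamma)$ and $\psi(f_b)$ equal the indicator of $T_b=\{w_1^{b+},\dots,w_r^{b+}\}$. Thus $R^*_\gamma(\mathcal F)\le\frac12-\frac\alpha4$, and

$$R(f)-R^*_\gamma(\mathcal F)\ge\alpha\|\hat b-b\|_1^2/(8r^2).\tag{11}$$

So the learner fails whenever its output has $\|\hat b-b\|_1\ge r/8$.

If $b$ and $b'$ differ in $j$ coordinates, the divergence between the corresponding laws of the sample is

$$\frac{Nj\alpha}{r}\ln\frac{1+\alpha}{1-\alpha}\le\frac{4Nj\alpha^2}{r}.$$

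Suppose that $N\le r/(8\alpha^2)$. By Pinsker's inequality, the laws for neighboring $b,b'$ are within total variation distance $1/2$. For uniform $b$, this gives $\mathbf E|\hat b_i-b_i|\ge1/4$ for each $i$. Since $\|\hat b-b\|_1\le r$, it follows that

$$\mathbf P\{\|\hat b-b\|_1\ge r/8\}\ge1/7>\delta,$$

a contradiction. Hence $N>r/(8\alpha^2)$.

Next compare $b=(0,\dots,0)$ with $b=(1,\dots,1)$. The event $\|\hat b\|_1\ge r/2$ implies failure under the first, and its complement implies failure under the second. The Bretagnolle–Huber inequality gives $2\delta\ge\frac12e^{-4N\alpha^2}$. For $\delta\le1/8$, this implies $N\ge\ln(1/\delta)/(12\alpha^2)$. Averaging the two bounds on $N$ completes the proof. □

**Corollary 1.** *Let $1\le r_\gamma<\infty$, $\epsilon\le2^{-10}$ and $\delta\le1/8$. Up to the rounding needed to make $\rho M$ an integer, the optimal sample complexity of $\mathcal F$ at margin $\gamma$ is within absolute constant factors of*

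$$\frac{r_\gamma+\ln(1/\delta)}{\rho(1-\rho)\epsilon^2}.$$

*Proof.* Combine Theorems 1 and 2 with $\rho(1-\rho)M\le\min\{m,n\}\le2\rho(1-\rho)M$. □

Theorem 2 used the map $\psi$ in the benchmark. Without it, the same rate remains necessary in the worst case over classes.

**Theorem 3.** *For every $\gamma\ge0$ and $r\ge1$, there is a class with $r_\gamma=r$ for which Theorem 2 holds with $\inf_{f\in\mathcal F}R_\gamma(f)$ in place of $R^*_\gamma(\mathcal F)$.*

*Proof.* Let $W$ consist of $r$ disjoint pairs, and let $X=W\times[0,1)$. Take all functions

$$f_{b,a}(w,\xi)=a\big(\mathbf I_{\{w\in T_b\}}+\xi\big),\qquad b\in\{0,1\}^r,\ a>0.$$

Two instances with the same first coordinate are always ordered in the same way, so they cannot both belong to a shattered collection. The pairs with $\xi=0$ are shattered. Hence $r_\gamma=r$.

Use the distributions of Theorem 2 with an independent uniform second coordinate. As $a\to\infty$, we have $R_\gamma(f_{b,a})\to\frac12-\frac\alpha4$.

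For any $f:X\to\mathbb R$, draw independent uniform variables $\xi_w$ and put $f^\xi(w)=f(w,\xi_w)$. Then $R(f)=\mathbf E_\xi R(f^\xi)$, since pairs with the same first coordinate contribute loss $1/2$ on both sides. By Jensen's inequality, (11) holds for the new benchmark with $\hat b$ replaced by its mean over $\xi$. The rest of that proof applies unchanged to estimates in $[0,1]^r$. □

**Theorem 4.** *If $r_\gamma=\infty$, then for every $L$, $m$ and $n$ there are distributions such that some $f\in\mathcal F$ has $R_\gamma(f)=0$, but*

$$\mathbf P\{R(L(\underline x^+,\underline x^-))\ge1/256\}\ge1/7.$$

*Proof.* Take $r=2(m+n)$ shattered pairs and a uniform $b$. Let $\mathcal D_\pm$ be uniform on $\{w_i^{b\pm}:i\le r\}$. Then $R_\gamma(f_b)=0$, and $R(f)=\kappa_b(f)$ for every $f$.

At least half of the pairs do not appear in the sample, and their bits are conditionally uniform. Thus $\mathbf E\|\hat b-b\|_1\ge r/4$, so $\|\hat b-b\|_1\ge r/8$ with probability at least $1/7$. Apply (10) and fix a suitable $b$. □

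**Corollary 2.** *A class is learnable at margin $\gamma$ if and only if $r_\gamma<\infty$. The same is true for the benchmark $\inf_fR_\gamma(f)$, and also when only distributions with $\min_fR_\gamma(f)=0$ are allowed.*

*Proof.* Sufficiency follows from Theorem 1 and (1), and necessity from Theorem 4. □

## 6 Proper Learning

We now require the output to lie in $\mathcal F$, as in [1]. Empirical error minimization retains the rate of Theorem 1 if the margin is doubled.

**Theorem 5.** *Let $r_\gamma<\infty$ and put $\eta=\sqrt{(r_\gamma+\ln(2/\delta))/\min\{m,n\}}$. With probability at least $1-\delta$,*

$$R(f)\le\hat R_{2\gamma}(f)+C\eta\qquad\text{for all }f\in\mathcal F,$$

*and every minimizer $\hat f$ of $\hat R_{2\gamma}$ over $\mathcal F$ satisfies $R(\hat f)\le\inf_{f\in\mathcal F}R_{2\gamma}(f)+C\eta$.*

*Proof.* Let $\hat{\mathcal D}$ be the empirical distribution of $N$ draws from a distribution $\mathcal D$, and put

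$$\Xi=\sup_{h\in\mathcal H_\gamma}\max\big\{0,\ \mathcal D(h=1)-\hat{\mathcal D}(h\ne-1),\ \hat{\mathcal D}(h=1)-\mathcal D(h\ne-1)\big\}.$$

By Jensen's inequality, $\mathbf E\,\Xi$ does not decrease if $\mathcal D$ is replaced by the empirical distribution of an independent second sample. Fix the $2N$ points and take $G$ from Lemma 1, with $d=2r_\gamma+1$. Exchange corresponding points of the two samples at random. By (3), both differences are at most

$$\sup_{g\in G}\frac1N\Big|\sum_{i=1}^N\sigma_i(g_i-g_{N+i})\Big|.$$

Thus $\mathbf E\,\Xi\le2\operatorname{Rad}(G)/N$. By McDiarmid's inequality, the values $\Xi_+$ and $\Xi_-$ for our two samples are both at most $C\eta$ with probability at least $1-\delta/2$.

Taking limits and mixtures of rays as in Lemma 2, we find that every nondecreasing $\varphi:\mathbb R\to[0,1]$ and every $f\in\mathcal F$ satisfy

$$\hat{\mathcal D}\varphi(f-\gamma)\le\mathcal D\varphi(f)+\Xi,\qquad\mathcal D\varphi(f)\le\hat{\mathcal D}\varphi(f+\gamma)+\Xi.$$

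Apply the first inequality to the positive sample with $\varphi=1-\ell(\cdot,a')$. Then apply the second to the negative sample with $\varphi=\ell(a,\cdot)$. This gives

$$R(f)\le\frac1{mn}\sum_{i,j}\ell\big(f(x_i^+)-\gamma,\ f(x_j^-)+\gamma\big)+\Xi_++\Xi_-=\hat R_{2\gamma}(f)+\Xi_++\Xi_-.$$

Finally, fix $f^*\in\mathcal F$ with $R_{2\gamma}(f^*)$ within $\eta$ of the infimum. McDiarmid's inequality gives $\hat R_{2\gamma}(f^*)\le R_{2\gamma}(f^*)+C\eta$ with probability at least $1-\delta/2$. The second assertion follows. □

*Remark 1.* Under the hypothesis of the main theorem of [1], any $r$ rank-shattered pairs give $2^r\le c_1r^{2c_2}$. Hence $r_0=O(c_2\ln(c_2+2)+\ln(2c_1))$. Theorem 5 at $\gamma=0$ therefore recovers that theorem for the same algorithm, without the logarithms of $1/\epsilon$ and $1/(\rho(1-\rho))$.

The doubling arises because overfitting can raise the positive scores by $\gamma$ and lower the negative scores by $\gamma$ at the same time. No proper algorithm avoids it. The following construction is a two-sided version of an example in [10].

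**Theorem 6.** *Let $0\le\beta<2\gamma$. There is a countable class $\mathcal F$ with $r_\gamma=0$ that has the following property. For every proper $L$, all $m,n$ and every $\tau>0$, there are distributions with*

$$\min_{f\in\mathcal F}R_\beta(f)=0\qquad\text{and}\qquad\mathbf E\,R(L(\underline x^+,\underline x^-))\ge1-\tau.$$

*Proof.* Choose $a$ with $\max\{0,\beta-\gamma\}<a<\gamma$. Let $X=U\cup V$, where $U=\bigcup_NU_N$ and $V=\bigcup_NV_N$, all blocks are disjoint, and $|U_N|=|V_N|=N^2$. For every $N$ and all $N$-element sets $S\subseteq U_N$ and $T\subseteq V_N$, include the function

$$f_{S,T}=\begin{cases}a+\gamma&\text{on }S,\\ \gamma&\text{on }V\setminus T,\\ a&\text{on }U\setminus S,\\ 0&\text{on }T.\end{cases}$$

An inequality $f(x)>f(x')+\gamma$ requires $x\in U$ and $x'\in V$. No pair can satisfy it in both orders, so $r_\gamma=0$.

Fix $N$, and choose $S$ and $T$ independently and uniformly. Let $\mathcal D_+$ and $\mathcal D_-$ be uniform on $S$ and $T$, respectively. Then $R_\beta(f_{S,T})=0$.

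Write the learner's output as $f_{S',T'}$. Given the sample, each unseen point of $U_N$ belongs to $S$ with probability at most $1/N$. Since $|S'\cap U_N|\le N$, we get $\mathbf E|S\cap S'|\le m+1$. Likewise, $\mathbf E|T\cap T'|\le n+1$. The output misranks every pair in $(S\setminus S')\times(T\setminus T')$, so its expected error is at least $1-(m+n+2)/N$. Take $N$ large and fix suitable $S$ and $T$. □

For $\gamma\le\beta<2\gamma$, the algorithm of Theorem 1 has error tending to zero on these same distributions, uniformly over them.

## 7 Conclusion and Open Questions

The rank dimension at margin $\gamma$ determines whether a class can be learned at that margin. For $r_\gamma\ge1$, it also determines the sample complexity up to absolute constants. The margin need not be known in advance, and insisting on a proper algorithm costs a factor of two in it in the worst case.

Three questions remain. First, the algorithm of Theorem 1 is not computationally efficient; for which classes can its guarantee be attained in polynomial time? Second, for the benchmark $\inf_fR_\gamma(f)$ our rate is optimal over all classes of a given dimension, but we have not determined the rate for each individual class. Third, Theorems 4 and 5 show that proper learning against $\inf_fR_\gamma(f)$ requires $r_\gamma<\infty$ and follows from $r_{\gamma/2}<\infty$. Is there a single dimension that characterizes it?
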